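# Cooling Without Independence: Order-Tight Limits on Load Shifting From Mean and Covariance Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah et al. recently modeled load shifting in industrial refrigeration as inventory control with convex ordering costs and no backlogs. They describe demand by its means, covariance and range, and give a heuristic whose optimality gap is at most linear in the horizon $N$. We ask how small any policy computed from these data can make the gap, assuming smooth, strongly convex costs and bounded means. Suppose demands lie within $\Delta$ of their means and are uncorrelated with common variance at most $\Delta^2/2$. For every sequence of means, the best guaranteed gap then equals the value of an explicit convex program, up to a constant factor and an additive $O(\log N)$. It is $\Theta(N^{1/3})$ for constant or periodic means, and $\Theta(\sqrt N)$ for linearly declining means, which is the worst case. A proportional feedback rule attains these rates. For worst-case covariances under which $n$-period averages have variance $O(n^{-\gamma})$, $0<\gamma<1$, the two exponents become $(2-\gamma)/(2+\gamma)$ and $1/(1+\gamma)$. Hence no exponent below one holds for all covariances.

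## I. Introduction

A refrigerated warehouse can remove heat before it arrives. Because compressor work is convex in the heat removed, doing so at the right times saves energy. Shah, John, Freifeld, Chen and Marden [1] cast this as an inventory problem with convex ordering costs, free storage and no backlogs. They solve the deterministic problem exactly. For random demand they propose a heuristic that tracks the deterministic solution, and bound its distance from the optimum [1, Thm. 3].

That bound contains the sum of all the demand variances, so it grows linearly with the horizon. The heuristic replaces each unexpected load in the very next period, and it never uses the covariance matrix that is part of the model. It is natural to ask what the best use of this matrix would achieve.

We answer the question up to constants. The obstacle is that second moments do not exclude rare, long runs of high demand. Even uncorrelated loads can overwhelm a precooling buffer of size $b$ often enough to cost order $1/b$ per period.

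### A. Contributions

Throughout, costs are smooth and strongly convex, demands lie within $\Delta$ of their means, and $n$-period averages have variance at most $\sigma^2n^{-\gamma}$. Uncorrelated demands correspond to $\gamma=1$. Our results involve the value $\Phi$ of a convex program in $N$ variables.

1. Theorem 1 gives a state-feedback policy whose cost is within $\Phi$ of the deterministic optimum, and therefore of the stochastic optimum.

2. Theorem 2, our main result, is a converse for every cost and every sequence of means when $\sigma^2\le\Delta^2/2$. Every policy computed from the means, covariance and range loses a constant fraction of $\Phi$, less an explicit remainder, under some law with those data. For $\gamma=1$ the covariance is exactly $\sigma^2I$. For $\gamma<1$ we construct it.

3. Theorem 3 shows that, for $\gamma=1$, the optimal policy itself can exceed the deterministic cost by order $\Phi$. This occurs for three-wise independent demands with any prescribed marginals of common variance, with a constant that depends on $\sigma/\Delta$.

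Corollary 4 evaluates $\Phi$ and gives the rates in the abstract. The lower-bound constants are very small, and we do not optimize them. The lower bounds make no claim about fully independent demands.

## II. Inventory System Model

In period $k\in\{0,\dots,N-1\}$ the controller orders $u_k\ge0$ at cost $G(u_k)$, and then the demand $w_k$ arrives. The inventory obeys $x_0=0$ and $x_{k+1}=x_k+u_k-w_k$. In refrigeration, $u_k$ is the heat removed, $w_k$ the heat load and $x_k$ the precooling buffer.

**Assumption 1.** $G$ is increasing and twice differentiable, with $G(0)=0$ and $0<l\le G''\le L$.

**Assumption 2.** The demand $w_k$ has mean $\mu_k$ and takes values in $[\mu_k-\Delta,\mu_k+\Delta]$, where $0<\Delta<\mu_k$.

**Assumption 3.** For some $\sigma>0$ and $\gamma\in(0,1]$, the average of any $n$ consecutive demands has variance at most $\sigma^2n^{-\gamma}$.

Assumption 3 involves only the covariance matrix $\Sigma$. It holds with $\gamma=1$ if $\Sigma\preceq\sigma^2I$, while $\gamma<1$ permits long memory. We write $\bar L=L+G'(0)/(2\Delta)$.

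A *policy* $\pi$ chooses $u_k$ as a function of $w_0,\dots,w_{k-1}$. Like the policies of [1], it must always cover the largest possible demand:
$$x_k+u_k\ge\mu_k+\Delta. \tag{1}$$
When we specify a policy on some histories only, it orders the least permitted amount on the others. Let $J_\pi$ be the expected total cost under a given demand law, and let $J^*=\inf_\pi J_\pi$.

A law is *consistent* with $P=(G,\boldsymbol\mu,\Sigma,\Delta)$ if it satisfies Assumption 2 and has covariance $\Sigma$. The best guarantee obtainable from $P$ is
$$\operatorname{Gap}(P)=\inf_\pi\ \sup_{\text{consistent laws}}\ (J_\pi-J^*).$$
Randomization does not help, since averaging it out preserves (1) and does not increase the cost.

### A. The Deterministic Schedule

Let $\bar u_0,\dots,\bar u_{N-1}$ be the successive slopes of the least concave majorant of the points $(0,0)$ and $(k+1,\ \Delta+\mu_0+\dots+\mu_k)$, $0\le k<N$. This is the schedule $\mathrm{LoadShift}(\boldsymbol\mu,\Delta,0)$ of [1]. It is non-increasing. Each entry is an average of consecutive terms of $\mu_0+\Delta,\mu_1,\mu_2,\dots$, so $\bar u_k>\Delta$. Define
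$$\bar J=\sum_kG(\bar u_k),\qquad d_k=\sum_{j\le k}(\bar u_j-\mu_j)-\Delta\ \ge 0,$$
$$h_k=G'(\bar u_k)-G'(\bar u_{k+1})\quad(k<N-1),\qquad h_{N-1}=G'(\bar u_{N-1}).$$
The majorant touches the data at each corner and at its right end, so $d_k=0$ if $\bar u_k>\bar u_{k+1}$ or $k=N-1$. Consequently
$$h\ge0,\qquad h\cdot d=0,\qquad \sum_k h_k=G'(\bar u_0),\qquad h_{N-1}\ge l\Delta.$$

### B. Deviations From the Schedule

Let $\xi_k=w_{k-1}-\mu_{k-1}$, $1\le k\le N$, be the surprise seen just before order $k$, and set $\xi_0=0$. For any order sequence put
$$v_k=u_k-\bar u_k,\qquad s_k=x_k+u_k-\mu_k-\Delta,\qquad b_k=s_k-d_k.$$
Constraint (1) says $s_k\ge0$, and the dynamics read
$$b_k=b_{k-1}+v_k-\xi_k,\qquad b_{-1}=0. \tag{2}$$
For $y\in\mathbb R^N_{\ge0}$ write $\beta=y-d$, $\beta_{-1}=0$ and $D(y)=\sum_{k=0}^{N-1}(\beta_k-\beta_{k-1})^2$.

**Lemma 1.** *Under Assumptions 1 and 2, let $u_k$ be real, square-integrable orders with $s_k\ge0$. Put $y_k=\mathbb Es_k$ and $V=\sum_k\mathbb Ev_k^2$. Then $D(y)\le V$ and*
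$$\mathbb E\sum_kG(u_k^+)-\bar J\le h\cdot y+\tfrac{\bar L}2V. \tag{3}$$
*If all $u_k\ge0$, then also*
$$\mathbb E\sum_kG(u_k)-\bar J\ge h\cdot y+\tfrac l2V. \tag{4}$$
*In particular, $J^*\ge\bar J$.*

*Proof.* By (2), $\mathbb Ev_k=\beta_k-\beta_{k-1}$, so $D(y)\le V$. Summation by parts gives $\sum_kG'(\bar u_k)\mathbb Ev_k=h\cdot\beta=h\cdot y$. Taylor's theorem at $\bar u_k$ now yields (4).

For (3), extend $G$ by $G(u)=G'(0)u$ for $u<0$. The derivative remains $L$-Lipschitz, and $G(u^+)=G(u)+G'(0)u^-$. Moreover $u^-\le(u-\bar u_k)^2/(4\bar u_k)\le (u-\bar u_k)^2/(4\Delta)$. Taylor's theorem gives (3).

Finally, a policy of finite cost has square-integrable orders, because $G(u)\ge lu^2/2$. ∎

## III. Achievable Performance

### A. Literature Review

Correcting only a fraction of the inventory error each period is a classical way to smooth orders [2], [3]. Linear filters of past arrivals also appear in delay-constrained transmission [4] and in online storage control [5], where the benchmark is the best fixed filter. For independent or Markov arrivals, the excess convex cost is known to fall roughly as the inverse square of the average buffer [6]. A sequel to [1] studies lossy storage and evaluates simple policies numerically [7].

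Our policy has the classical proportional form. Its gains and buffers vary with time, so that (1) always holds and the cost can be matched by a lower bound.

### B. Proportional Load Shifting

For a planned slack $y\in\mathbb R_{\ge0}^N$, define
$$n_k(y)=\min_{k\le r<N}\Big\{r-k+1+\frac{y_r}\Delta\Big\}.$$
Roughly, $n_k$ is the time over which a surprise seen in period $k$ can safely be spread. Set
$$\varphi(y)=h\cdot y+\frac{\bar L}2D(y)+2\bar L\sigma^2\sum_{k=1}^{N-1}n_k(y)^{-\gamma},\qquad \Phi=\min_{y\ge0}\varphi(y). \tag{5}$$
The three terms price holding a buffer, changing it, and the remaining order variance. Each $n_k$ is concave, so $\varphi$ is convex. The minimum exists because $D$ is coercive.

> **Algorithm 1** (Proportional load shifting, $\pi^{\rm p}$)
>
> 1. Let $y$ minimize (5). Set $y_{-1}=-\Delta$ and $\alpha_k=2/(n_k(y)+1)$.
> 2. In period $k$, order $f_k(x_k)^+$, where
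> $$f_k(x)=\mu_k+y_k-y_{k-1}+\alpha_k(y_{k-1}+\Delta-x).$$

**Theorem 1.** *Under Assumptions 1–3, $\pi^{\rm p}$ satisfies (1), and*
$$J_{\pi^{\rm p}}-J^*\le J_{\pi^{\rm p}}-\bar J\le\Phi.$$

*Proof.* First allow negative orders and use $u_k=f_k(x_k)$. Put $z_k=y_k-s_k$. Then $z_0=0$ and $v_0=\beta_0$. For $k\ge1$ we have $x_k=s_{k-1}+\Delta-\xi_k$, so
$$z_k=(1-\alpha_k)(z_{k-1}+\xi_k),\qquad v_k=\beta_k-\beta_{k-1}+\alpha_k(z_{k-1}+\xi_k).$$
Note that $n_{k-1}\le n_k+1$ and $1-\alpha_k=(n_k-1)/(n_k+1)$. By induction, for all surprises in $[-\Delta,\Delta]$,
$$|z_{k-1}+\xi_k|\le\Delta(n_k+1),\qquad |z_k|\le\Delta(n_k-1)\le y_k. \tag{6}$$
Thus $s_k\ge0$. Also $\mathbb Es_k=y_k$.

Unrolling the recursion gives $z_{k-1}+\xi_k=\sum_{j=1}^ka_j\xi_j$, where $0=a_0\le a_1\le\dots\le a_k=1$. Taking every $\xi_j=\Delta$ in (6) shows $\sum_ja_j\le n_k+1$. Now
$$z_{k-1}+\xi_k=\sum_{j=1}^k(a_j-a_{j-1})(\xi_j+\dots+\xi_k)$$
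is a convex combination of window sums whose mean length is $\sum_ja_j$. A window sum of length $n$ has standard deviation at most $\sigma n^{1-\gamma/2}$, which is concave in $n$. By Minkowski's and Jensen's inequalities, $z_{k-1}+\xi_k$ has standard deviation at most $\sigma(n_k+1)^{1-\gamma/2}$. Therefore
$$V\le D(y)+4\sigma^2\sum_{k\ge1}n_k^{-\gamma},$$
and (3) gives $\mathbb E\sum_kG(u_k^+)\le\bar J+\Phi$.

Now compare this trajectory with that of $\pi^{\rm p}$. The map $x\mapsto x+f_k(x)$ is non-decreasing, so by induction $\pi^{\rm p}$ holds at least as much inventory before and after each order. Hence it satisfies (1). Since $f_k$ is non-increasing, its orders are at most $u_k^+$. ∎

For comparison, the myopic policy and the tracking heuristic of [1] both order a deterministic amount plus $\xi_k$ in each period $k\ge1$. When $\Sigma=\sigma^2I$, (4) and Theorem 1 show that each has gap at least $l\sigma^2(N-1)/2-\Phi$. By Corollary 4 below, this is linear in $N$ for bounded means.

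## IV. Limits on Performance

### A. Literature Review

Multistage inventory control under moment information is studied in [8], [9], and linear decision rules are a standard approximation there. Affine policies are exactly optimal in a related worst-case model with linear ordering costs [10]. That result does not cover expected convex ordering costs. Recent work shows that limited information can be costly in the newsvendor problem [11] and in pairwise-independent prophet inequalities [12]. We know of no earlier lower bound on $\operatorname{Gap}(P)$.

We borrow three ideas. Offsetting rare clustering by unusually balanced outcomes is standard in the study of limited independence; see [13], [14]. Letting early observations signal later ones without creating correlation is used in [12]. Lemma 3 uses the conditionally linear binary distributions of [15]. The new ingredient is a process of demand bursts, on many time scales, that is costly for all buffer plans at once.

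### B. An Example

Let $G(u)=u^2$, $\Delta=1$ and $\mu_k=\mu>1$, so that $d=0$. Split the surprises into independent blocks of even length $m$. With probability $1/m$, all surprises in a block equal one fair sign. Otherwise they form a uniformly random $\pm1$ vector with sum zero. Two surprises in a block have covariance $\frac1m-(1-\frac1m)\frac1{m-1}=0$, so $\Sigma=I$.

Take any policy with $V\le m^2/(4N)$. By (2), $\mathbb Eb_k\le\sqrt{NV}\le m/2$ for all $k$. A block starting at $t$ is entirely positive with probability $1/(2m)$, independently of the past. In that case its deviations $v_k$ sum to at least $m-b_{t-1}$. By Cauchy–Schwarz and Jensen, each complete block contributes at least $\frac1{2m}\cdot\frac{(m/2)^2}m=\frac18$ to $V$. Thus (4) gives
$$J^*-\bar J\ge\min\Big\{\frac{m^2}{4N},\ \frac18\Big\lfloor\frac{N-1}m\Big\rfloor\Big\},$$
which is $(1-o(1))N^{1/3}/8$ for $m\approx N^{2/3}$.

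This example treats one sequence of means, and it compares with $\bar J$ rather than $J^*$. The next theorem removes both restrictions.

### C. Lower Bounds for Every Sequence of Means

Define
$$R_N=\sum_{j=1}^Nj^{-\gamma},\qquad \eta=6\Delta\big(\bar L\Delta+G'(\bar u_0)\big)R_N.$$

**Theorem 2.** *Let $G$ satisfy Assumption 1. Let $N\ge3$, $\mu_k>\Delta>0$, $\gamma\in(0,1]$ and $0<\sigma^2\le\Delta^2/2$. There is a covariance $\Sigma$ satisfying Assumption 3, equal to $\sigma^2I$ if $\gamma=1$, for which $P=(G,\boldsymbol\mu,\Sigma,\Delta)$ has the following properties.*

*(a) Under some consistent law, $J^*-\bar J\ge c\,\Phi$.*

*(b) For every policy $\pi$ there is a consistent law under which $J_\pi-J^*\ge c\,\Phi-\eta$. This remains true if $J^*$ is the infimum over state-feedback policies only.*

*Here $c>0$ depends only on $\gamma$ and $\bar L/l$. With Theorem 1, it follows that*
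$$c\,\Phi-\eta\le\operatorname{Gap}(P)\le\Phi.$$

*Proof.* See Appendix D. ∎

By part (a), no policy, however nonlinear or history-dependent, improves the worst-case excess cost of Algorithm 1 by more than a constant factor. One might hope that realistic marginals, or a little more independence, would remove this excess. They do not.

**Theorem 3.** *Let $G$ satisfy Assumption 1 and let $N\ge3$. Fix any marginal distributions that satisfy Assumption 2 and have a common variance $\sigma^2>0$. Define $\Phi$ with $\gamma=1$. There is a joint law with these marginals under which any three demands are independent and*
$$c'\,\frac l{\bar L}\Big(\frac\sigma\Delta\Big)^6\,\Phi\ \le\ J^*-\bar J\ \le\ \Phi,$$
*where $c'>0$ is an absolute constant.*

*Proof.* See Appendix E. ∎

## V. Growth Rates

**Corollary 4.** *Fix $G,\Delta,\sigma,\gamma$ as in Theorem 2, let $P$ be the system given there, and let $N\to\infty$.*

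1. *If the means are uniformly bounded, then $\Phi=O(N^{1/(1+\gamma)})$.*
2. *If $\mu_k=\mu_0-\rho k/N$ with $\rho>0$ and $\mu_0>\rho+\Delta$ fixed, then $\Phi$ and $\operatorname{Gap}(P)$ are $\Theta(N^{1/(1+\gamma)})$.*
3. *If the means follow a fixed periodic sequence, then $\Phi$ and $\operatorname{Gap}(P)$ are $\Theta(N^{(2-\gamma)/(2+\gamma)})$.*

*Proof.* For bounded means, $\eta$ is $O(\log N)$ if $\gamma=1$ and $O(N^{1-\gamma})$ otherwise. This is of smaller order than both rates, so it suffices to estimate $\Phi$. If $\beta\ge0$ and $|\beta_k-\beta_{k-1}|\le\Delta$ for all $k$, then $n_k(d+\beta)\ge1+\beta_k/\Delta$. For every $y$, $n_k(y)\le1+y_k/\Delta$.

*Item 1.* Take $\beta_k=\Delta\min\{k+1,m\}$. Then $\varphi=O(m+Nm^{-\gamma})$. Choose $m=\lceil N^{1/(1+\gamma)}\rceil$.

*Item 2.* Here $h_k\ge l\rho/N$ for $1\le k\le N-2$. If $y_k\ge N^{1/(1+\gamma)}$, then $h_ky_k=\Omega(N^{-\gamma/(1+\gamma)})$. Otherwise $n_k^{-\gamma}$ has this lower bound. Summing over $k$ matches item 1.

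*Item 3.* Let $\tau$ be the period. The cumulative means equal a linear function plus a periodic one. Raising the linear function to meet their highest points gives a majorant that touches the data in every period. Hence $d$ is bounded, and $h_k=0$ unless $r_k:=\min\{k,N-1-k\}<\tau$.

Let $a=2/(2+\gamma)$, so that $2a-1=1-a\gamma=(2-\gamma)/(2+\gamma)$. For $\beta_k=\Delta r_k^a$, the three terms of $\varphi$ are $O(1)$, $O(N^{2a-1})$ and $O(N^{1-a\gamma})$.

Conversely, if $D(y)\le N^{2a-1}$, then $\beta_k\le\sqrt{ND(y)}\le N^a$ for all $k$. So $n_k=O(N^a)$, and the last term of $\varphi$ is $\Omega(N^{1-a\gamma})$. ∎

For $\Sigma=\sigma^2I$ with $\sigma^2\le\Delta^2/2$, the worst-case optimality gaps are as follows.

| Means | Tracking heuristic of [1] | Algorithm 1 | Best possible |
|---|---|---|---|
| Constant or periodic | $\Theta(N)$ | $\Theta(N^{1/3})$ | $\Theta(N^{1/3})$ |
| Linearly declining | $\Theta(N)$ | $\Theta(N^{1/2})$ | $\Theta(N^{1/2})$ |

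Taking $\gamma$ small shows that no guarantee of order $N^{1-\epsilon}$ holds for all covariances, even with constant means. In that generality, the exponent in [1, Thm. 3] cannot be lowered.

## VI. Conclusion

For smooth, strongly convex costs and the covariances considered here, one convex program describes what load shifting can guarantee from mean and covariance data. The description is tight up to a constant factor and the remainder $\eta$, and a proportional rule achieves it. Improving the rates of Section V requires information about the heat loads beyond their second moments. The sharp constants remain open, as does a characterization for each individual covariance matrix.

## Appendix

### A. Burst Processes

Fix $\delta\in(0,\Delta]$ and $\varepsilon\in(0,\gamma/8]$. The letter $B$ denotes an interval $\{t,\dots,e\}\subseteq\{2,\dots,N-1\}$.

A *pattern* is a set of intervals with distinct left endpoints, whose right endpoints are non-decreasing in the left endpoints. Its *rate vector* has $p_B=\varepsilon|B|^{-1-\gamma}$ for members and $p_B=0$ otherwise. Let $\mathcal P$ be the convex hull of these finitely many vectors, and put $W(p)=\sum_Bp_B|B|$.

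An interval that starts at $t\le i$ and contains $j\ge i$ has length at least $j-t+1$. So for every pattern, and hence for every $p\in\mathcal P$,
$$\sum_{B\ni i,j}p_B\le\varepsilon\sum_{m>j-i}m^{-1-\gamma}\le\frac{2\varepsilon}\gamma(j-i+1)^{-\gamma}\le\frac14. \tag{7}$$

The *burst process* of $p\in\mathcal P$ generates $\xi_2,\dots,\xi_N$ as follows. Choose rational numbers $q_B\in[p_B/2,p_B]$ and scan $t=2,\dots,N-1$. Call $t$ *free* if no earlier burst covers it. At a free $t$, start at most one burst, choosing each $B$ with left endpoint $t$ with probability $q_B$. The surprises on $B$ all equal $+\delta$ or all equal $-\delta$, according to a fresh fair sign. Surprises outside bursts are zero.

The bursts that occur are disjoint. An interval $B$ occurs with probability at most $p_B$, and distinct $B,B'$ both occur with probability at most $p_Bp_{B'}$. By (7) and the independence of the signs, for indices at least 2,
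$$\Pr(t\text{ free})\ge\tfrac34,\qquad \mathbb E|\xi_k|\le\tfrac\delta4,\qquad 0\le\mathbb E\xi_i\xi_j\le\delta^2\sum_{B\ni i,j}p_B. \tag{8}$$

### B. Expected Cost Under Bursts

We use two published results.

* *Minimax theorem* [16]. Let $\mathcal P$ be compact and convex, and let $Y$ be convex. If $\Psi(p,y)$ is continuous, concave in $p$ and convex in $y$, then $\max_{p\in\mathcal P}\inf_{y\in Y}\Psi=\inf_{y\in Y}\max_{p\in\mathcal P}\Psi$.
* *Maximal inequality* [17]. For a nonnegative sequence $g$, let $g^*_k=\sup_{n\ge1}\frac1n\sum_{i=0}^{n-1}g_{k-i}$. Then $\sum_k(g_k^*)^2\le4\sum_kg_k^2$.

**Lemma 2.** *Let $N\ge3$. There is $p\in\mathcal P$ with the following property. Suppose $\xi_2,\dots,\xi_N$ follow its burst process, and $\xi_1\in[-\Delta,\Delta]$ has mean zero and is independent of that process. Then every policy satisfies*
$$J_\pi-\bar J\ge\kappa\Phi+\frac{l\delta^2W(p)}{640},\qquad \kappa=c_0\frac l{\bar L}\frac{\delta^2}{\Delta^2}\min\Big\{1,\frac{\varepsilon\delta^2}{\sigma^2}\Big\},$$
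*where $c_0>0$ is an absolute constant.*

*Proof. Step 1: a bound for every $p$.* Take a policy of finite cost, with $y$ and $V$ as in Lemma 1. For $B=\{t,\dots,e\}$ let
$$Z_B=\mathbf 1\{t\text{ free}\}\,(\delta|B|-d_e-b_{t-1})^+ .$$
This variable is determined by $\xi_1$ and the scan before $t$. Given these, if $t$ is free, $B$ occurs with a plus sign with probability at least $p_B/4$. In that event, (2) and $b_e\ge-d_e$ give $\sum_{k\in B}v_k\ge\delta|B|-d_e-b_{t-1}$, so $\sum_{k\in B}v_k^2\ge Z_B^2/|B|$. Since the bursts that occur are disjoint,
$$\sum_B\frac{p_B}{|B|}\,\mathbb EZ_B^2\le4V. \tag{9}$$

On every path, (2) gives
$$d_e+b_{t-1}=s_e+\sum_{k\in B}(\xi_k-v_k)\le s_e+\sum_{k\in B}(|\xi_k|+|v_k|).$$
The right side is nonnegative. So by (8),
$$\mathbb EZ_B\ge\tfrac34\delta|B|-y_e-\tfrac14\delta|B|-\sum_{k\in B}\mathbb E|v_k|.$$
Rearranging and squaring yields
$$\big((\delta|B|/2-y_e)^+\big)^2\le2\,\mathbb EZ_B^2+2|B|\sum_{k\in B}\mathbb Ev_k^2.$$
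Multiply by $p_B/|B|$ and sum. By (7) and (9),
$$F(p,y):=\sum_B\frac{p_B}{|B|}\big((\delta|B|/2-y_e)^+\big)^2\le 8V+\tfrac12V\le 9V.$$
Define
$$\Psi(p,y)=h\cdot y+\frac l{20}\Big(D(y)+F(p,y)-\frac{\delta^2W(p)}{32}\Big).$$
Since $D(y)+F(p,y)\le10V$, (4) gives
$$J_\pi-\bar J\ge\Psi(p,y)+\frac{l\delta^2W(p)}{640}. \tag{10}$$

*Step 2: a pattern for each $y\ge0$.* For $2\le t\le N-1$, let $e_t$ be the least $e\in\{t,\dots,N-1\}$ with $y_e\le\delta(e-t+1)/4$. Put $m_t=e_t-t+1$, with $m_t=\infty$ if there is no such $e$. An endpoint that qualifies for $t$ also qualifies for every earlier start. Hence the intervals $\{t,\dots,e_t\}$ with $m_t<\infty$ form a pattern.

Let $A=\sum_tm_t^{-\gamma}$. The rate vector of this pattern has $W=\varepsilon A$ and $F\ge\delta^2W/16$. Therefore
$$\max_{p\in\mathcal P}\Psi(p,y)\ge h\cdot y+\frac l{20}D(y)+\frac{l\varepsilon\delta^2}{640}A. \tag{11}$$

*Step 3: comparison with $\varphi$.* Let $K=\lceil4\Delta/\delta\rceil$. Put $g_t=m_t^{-\gamma/2}$, extended by zero to all integers. Fix $1\le k\le N-1$. Let $n=\lceil n_k\rceil\le2n_k$, and let $r$ attain the minimum defining $n_k$. Then $k\le r<k+n$ and $y_r\le\Delta n$.

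Suppose first that $k>2Kn$. Each of the $Kn$ starts $t$ with $k-2Kn<t\le k-Kn$ satisfies $t\ge2$ and $Kn\le r-t+1\le3Kn$. Thus $y_r\le\delta(r-t+1)/4$, and so $m_t\le6Kn_k$. Averaging $g$ over the $2Kn$ indices ending at $k$ gives $g_k^*\ge\frac12(6Kn_k)^{-\gamma/2}$, whence $n_k^{-\gamma}\le24K(g_k^*)^2$. By the maximal inequality, these $k$ contribute at most $96KA$ to $\sum_kn_k^{-\gamma}$.

The remaining $k$ satisfy $k\le4Kn_k$, so they contribute at most $4KR_{N-1}\le8KR_{N-2}$. For $1\le m\le N-2$ with $m\ge4y_{N-1}/\delta$, we have $m_{N-m}\le m$. At most $Ky_{N-1}/\Delta$ positive integers lie below this threshold, so $R_{N-2}\le A+Ky_{N-1}/\Delta$. Using $y_{N-1}\le h\cdot y/(l\Delta)$, we obtain
$$\sum_{k=1}^{N-1}n_k^{-\gamma}\le104KA+\frac{8K^2}{l\Delta^2}\,h\cdot y.$$

Substitute this in (5) and compare coefficients with (11), using $K\le5\Delta/\delta$ and $\varepsilon\delta^2\le\Delta^2$. For a small absolute $c_0$, this gives $\max_p\Psi(p,y)\ge\kappa\varphi(y)\ge\kappa\Phi$.

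*Step 4: one $p$ for all $y$.* The function $\Psi$ is continuous, affine in $p$ and convex in $y$. By the minimax theorem, some $p\in\mathcal P$ has $\Psi(p,y)\ge\kappa\Phi$ for every $y\ge0$. Now apply (10). ∎

### C. Cancelling the Correlations

**Lemma 3.** *Let $\gamma=1$ and $p\in\mathcal P$, and put $T_{ij}=\varepsilon^{-1}\sum_{B\ni i,j}p_B$. Let $M$ be a symmetric $N\times N$ matrix with zero diagonal and $|M_{ij}|\le T_{ij}/24$. Then some random vector $X\in\{\pm1\}^N$, with the same law as $-X$, has covariance $I+M$.*

*Proof.* It suffices to treat one pattern. Indeed, $T$ is a convex combination of the matrices $T'$ of patterns. Apply the result to each matrix with entries $M_{ij}T'_{ij}/T_{ij}$, where $0/0=0$, and mix the resulting laws with the same weights.

Let $\ell_j$ be the length of the shortest member containing $j$, or $1$ if there is none. Put $\omega_j=\ell_j^{-1/2}$. Suppose $j$ lies in the member $B=\{t,\dots,e\}$. Any member containing $j$ starts at or before $t$, or ends at or after $e$. Hence $\ell_j\ge\min\{j-t+1,e-j+1\}$, and so $\sum_{j\in B}\omega_j\le4\sqrt{|B|}$.

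A member that contains $i$ and starts at $i-s+1$ has length at least $\max\{\ell_i,s\}$. Therefore
$$\sum_jT_{ij}\omega_j\le4\sum_{\text{members }B\ni i}|B|^{-3/2}\le4\sum_{s\ge1}\max\{\ell_i,s\}^{-3/2}\le12\,\omega_i.$$
It follows that $\sum_j|M_{ij}|\omega_j\le\omega_i/2$.

Generate the coordinates in order of non-increasing $\omega$, beginning with a fair sign. Suppose those preceding $i$ have mean zero and covariance $I+M'$, where $M'$ is the corresponding submatrix of $M$. Let $z$ be the vector of entries $M_{ji}$ over these predecessors $j$.

In the norm $\|a\|=\sum_j\omega_j|a_j|$ we have $\|M'\|\le\frac12$ and $\|z\|\le\omega_i/2$. So $a=(I+M')^{-1}z$ satisfies $\|a\|\le\omega_i$. Every predecessor has $\omega_j\ge\omega_i$, whence $\sum_j|a_j|\le1$. We may therefore draw $X_i\in\{\pm1\}$ with conditional mean $\sum_ja_jX_j$. This gives $\mathbb EX_i=0$ and $\mathbb EX_iX_j=M_{ij}$. Finally, multiply $X$ by an independent fair sign. ∎

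### D. Proof of Theorem 2

We will compare $\pi$ with a policy that reads the future bursts from the first demand. The two must share their first order, so we begin by bounding that order.

**Lemma 4.** *Every policy can be replaced by one with $|u_0-\bar u_0|\le\Delta$ that costs no more on any demand sequence.*

*Proof.* For cumulative orders $U$, with $U_{-1}=0$, write $C(U)=\sum_kG(U_k-U_{k-1})$. Convexity of $G$ gives, term by term,
$$C(U\wedge U')+C(U\vee U')\le C(U)+C(U'). \tag{12}$$
Let $U_k^\pm=\sum_{j\le k}(\bar u_j\pm\Delta)$, and define $h^\pm$ from $\bar u\pm\Delta$ as $h$ was defined from $\bar u$. Then $h_k^\pm\ge0$, and $h_k^\pm=0$ unless $d_k=0$. The tangent inequality and summation by parts give, for any cumulative orders $U'$,
$$C(U')-C(U^\pm)\ge h^\pm\cdot(U'-U^\pm). \tag{13}$$

By (13), $C(U\vee U^+)\ge C(U^+)$, so (12) gives $C(U\wedge U^+)\le C(U)$. Both $U$ and $U^+$ satisfy (1), and hence so does their minimum.

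Next, by (2), any $U$ satisfying (1) has $U_k\ge U_k^-$ wherever $d_k=0$. So (13) gives $C(U\wedge U^-)\ge C(U^-)$, and (12) gives $C(U\vee U^-)\le C(U)$.

The sequence $(U\wedge U^+)\vee U^-$ is causal, non-decreasing and satisfies (1). It defines the required policy. ∎

**Lemma 5.** *Let $\delta=\Delta$, let $\Lambda\ge1$ be an integer, and let $\varepsilon\le\gamma/(16\Lambda^2)$. Suppose $\xi_2,\dots,\xi_N$ follow the burst process of $p\in\mathcal P$. Suppose also that $\xi_1\in[-\Delta,\Delta]$ has mean zero and determines all bursts and their signs. For any $u_0\ge\mu_0+\Delta$ with $|u_0-\bar u_0|\le\Delta$, some policy with first order $u_0$ has expected cost at most*
$$\bar J+8\bar L\Delta^2W(p)/\Lambda+\eta.$$

*Proof.* For $B=\{t,\dots,e\}$ let $\hat B=\{k\in\mathbb Z:|k-t|<(\Lambda+1)|B|\}$. Then $|\hat B|\le4\Lambda|B|$, and $k\in\hat B$ implies $|B|\ge(|k-t|+1)/(2\Lambda)$. At most two members of a pattern share a value of $|k-t|$. Hence, for $0\le k\le N$,
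$$\sum_{B:\,k\in\hat B}p_B\le\frac{16\varepsilon\Lambda^2}\gamma\le1,\qquad \sum_{B:\,k\in\hat B}p_B|B|\le4\varepsilon\Lambda R_N\le\frac{R_N}4. \tag{14}$$

Call $B$ *interior* if $\hat B\subseteq\{1,\dots,N-1\}$. Build $v=v'+v''$, starting from zero, as follows.

* For each positive interior burst, add $\Delta/\Lambda$ to $v'$ in the $\Lambda|B|$ periods just before it.
* For each negative interior burst, subtract $\Delta/\Lambda$ from $v'$ in the $\Lambda|B|$ periods just after it.
* During every other burst, set $v''_k=\xi_k$. Also set $v_0''=u_0-\bar u_0$ and $v_1''=\xi_1-v_0''$.

This is causal, because the bursts are known from period 1 onward. For $k\ge1$, only interior bursts contribute to $b_k$. Each contribution lies in $[0,\Delta|B|]$ and vanishes outside $\hat B$. Thus $s_k\ge0$ for all $k$. By (14) and $b_0\le\Delta$, we have $\mathbb Eb_k\le\Delta R_N$, so $h\cdot y\le\Delta G'(\bar u_0)R_N$.

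Let $Q_k$ count the bursts that occur and have $k\in\hat B$. Then $|v_k'|\le\Delta Q_k/\Lambda$. The bounds on occurrence probabilities and (14) give $\mathbb EQ_k^2\le2\sum_{B:k\in\hat B}p_B$. Summing over $k$,
$$\sum_k\mathbb E(v_k')^2\le8\Delta^2W(p)/\Lambda.$$
If $B$ is not interior, then $\hat B$ contains $0$ or $N$. So (14) gives
$$\sum_k\mathbb E(v_k'')^2\le\Delta^2R_N/2+5\Delta^2.$$

Order $(\bar u_k+v_k)^+$, which preserves (1). The claim follows from (3) and $v_k^2\le2(v_k')^2+2(v_k'')^2$. ∎

We now prove the theorem. Set
$$\delta=\Delta,\qquad \Lambda=\lceil5120\bar L/l\rceil,\qquad \theta=\sigma^2/\Delta^2\le\tfrac12,\qquad \varepsilon=\varepsilon_0\theta.$$
Here $\varepsilon_0=1/(16\Lambda^2)$ if $\gamma=1$, and $\varepsilon_0=\gamma(1-\gamma)/(16\Lambda^2)$ otherwise. Take $p$ from Lemma 2. Then $\kappa=c_0\varepsilon_0l/\bar L$ depends only on $\gamma$ and $\bar L/l$. We prove the theorem with $c=\kappa/2$.

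*Encoding the bursts.* The burst process has finitely many outcomes, with rational probabilities. List them with repetition, indexed by $\mathbb Z_S$, so that a uniform index reproduces their law. Choose distinct numbers $a_i\in(0,\sigma/2)$ for $i\in\mathbb Z_S$.

For $j\in\mathbb Z_S$, define the law $\mathcal L_j$ as follows. Draw $i$ uniformly, set $\xi_1=\pm a_i$ with an independent fair sign, and use outcome number $i+j$. Under $\mathcal L_j$, the variable $\xi_1$ determines the bursts but is uncorrelated with the other surprises. All the $\mathcal L_j$ have mean zero and the same covariance. Under their average $\bar{\mathcal L}$, $\xi_1$ is independent of the bursts, so Lemma 2 applies.

Let $\pi$ be any policy, modified as in Lemma 4. By averaging, there is a $j$ such that under $\mathcal L_j$,
$$J_\pi-\bar J\ge\kappa\Phi+l\Delta^2W(p)/640.$$
Since $8\bar L/\Lambda\le l/640$, Lemma 5 supplies a policy $\pi'$ with the same first order such that
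$$J_\pi-J_{\pi'}\ge\kappa\Phi-\eta\qquad\text{under }\mathcal L_j. \tag{15}$$

*The case $\gamma<1$.* By (7) and (8), a sum of $n$ consecutive surprises has variance at most
$$\frac{\sigma^2}4+\frac{2\varepsilon\Delta^2}\gamma\cdot\frac{2n^{2-\gamma}}{1-\gamma}\le\sigma^2n^{2-\gamma}.$$
So the common covariance $\Sigma$ satisfies Assumption 3. The law $\bar{\mathcal L}$ proves (a), and (15) proves (b).

*The case $\gamma=1$.* Under $\mathcal L_j$ every variance is at most $\sigma^2$. Let $H$ be the off-diagonal part of the covariance. By (8), $M=-H/\sigma^2$ has $|M_{ik}|\le\varepsilon_0T_{ik}\le T_{ik}/24$. Take $X$ from Lemma 3 and form the following mixture.

* With probability $1/2$, draw $\xi$ from $\mathcal L_j$.
* With probability $\theta/2$, set $\xi=\Delta X$.
* With probability $(1-\theta)/2$, draw independent symmetric surprises in $\{0,\pm\Delta\}$.

The off-diagonal covariances cancel exactly. The first two components contribute between $\sigma^2/2$ and $\sigma^2$ to each variance. The third can contribute any amount up to $(1-\theta)\Delta^2/2\ge\sigma^2/2$. We choose it so that $\Sigma=\sigma^2I$.

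For (a), use $\bar{\mathcal L}$ in place of $\mathcal L_j$. Every policy costs at least $\bar J+\kappa\Phi$ on the first component, and at least $\bar J$ on the others by Lemma 1.

For (b), compare $\pi$ with the policy that follows $\pi'$ if $|\xi_1|\notin\{0,\Delta\}$ and follows $\pi$ otherwise. This is well defined because their first orders agree. By (15), it saves at least $(\kappa\Phi-\eta)/2$.

*State feedback.* All these laws have finite support. Proceeding forward in time, add arbitrarily small positive amounts to the comparison policy's orders, so that distinct histories of positive probability lead to distinct inventory levels in each period. The orders are then functions of $k$ and $x_k$. At all other levels, order the least permitted amount. Constraint (1) still holds, and the change in cost is arbitrarily small. ∎

### E. Proof of Theorem 3

Take $\gamma=1$, $\delta=\sigma^2/\Delta\le\Delta$ and $\varepsilon=1/24$. Let $p$ be given by Lemma 2, so that $\kappa=\frac{c_0}{24}\frac l{\bar L}(\sigma/\Delta)^6$.

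Define a random vector $X$ by an equal mixture of two components. In the first, $\delta X$ is the burst process, with $X_1=0$. The second is the sign vector of Lemma 3 whose off-diagonal covariances are the negatives of those of the first; it exists by (8). Then $X$ has uncorrelated coordinates and the same law as $-X$. Hence every product of one, two or three distinct coordinates has mean zero.

Given $X$, draw the demands independently. Let $w_{k-1}$ have density
$$1+X_k\,(w-\mu_{k-1})/\Delta$$
with respect to its prescribed marginal. This function is nonnegative and integrates to one. The product of at most three such densities averages to $1$ over $X$. So the marginals are as prescribed, and any three demands are independent. In particular $\Sigma=\sigma^2I$, and Theorem 1 gives the upper bound.

For the lower bound, note that $\mathbb E[\xi_k\mid X]=\delta X_k$. Take any policy of finite cost, condition on the first component, and put $\hat u_k=\mathbb E[u_k\mid X]$. By conditional independence, $\hat u_k$ depends only on $X_1,\dots,X_k$. Constraint (1) is affine in the orders and demands, so $\hat u$ is a policy for the surprises $\delta X$.

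By Jensen's inequality and Lemma 2, the original policy costs at least $\bar J+\kappa\Phi$ on the first component. It costs at least $\bar J$ on the second by Lemma 1. Therefore $J^*-\bar J\ge\kappa\Phi/2$. ∎
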